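# A Short Proof of the Limit Law for Detection From Multiple Looks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ frames of $n$ pixels each are observed in standard Gaussian noise. Either there is no signal, or one randomly placed pixel in every frame has mean $\sqrt{2s\log n}$, where $0<s<1$ is fixed. Jin (2004) found the critical number of frames for this problem, and the limit laws of the log-likelihood ratio at that number: normal for $s\le 1/3$, and infinitely divisible but not normal for $s>1/3$. His proof compares the model with a Gaussian mixture, and refers to his thesis for several estimates.

We give a short and complete proof that needs no comparison model. A size-bias identity expresses the Mellin transform of the likelihood ratio of one frame through the increment caused by a single pixel. After that, one Chernoff bound and dominated convergence suffice. The transform at $it$ gives the null limit, at $1+it$ the alternative limit, and at $1/2$ the detection boundary.

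**Keywords**: Detection Boundary, Infinitely Divisible Law, Likelihood Ratio, Mellin Transform, Multiple Looks, Size Bias.

**AMS subject classifications**: Primary 62G10, 62F05. Secondary 60F05.

# 1 Introduction

Imagine a faint point source that is photographed many times and lands on a different, unknown pixel in each exposure. No one exposure reveals it, and averaging the exposures smears it out. How many exposures are needed to tell that it is there? Jin [12] posed this question with speckle astronomy and single particle electron microscopy in mind, and answered it with a limit theorem for the log-likelihood ratio. This paper gives a simpler proof of that theorem. Numbered items of [12] refer to the manuscript dated May 12, 2004.

## 1.1 The Multiple-Looks Model

Let $\xi_j^{(k)}$ be independent $N(0,1)$ variables, indexed by pixels $1\le j\le n$ and frames $1\le k\le m$. Let the positions $j_0(1),\dots,j_0(m)$ be uniform on $\{1,\dots,n\}$, independent of each other and of the noise. The hypotheses are

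$$H_0:\ X_j^{(k)}=\xi_j^{(k)},\qquad\qquad H_1:\ X_j^{(k)}=\mu\,1_{\{j=j_0(k)\}}+\xi_j^{(k)} .$$

We write $P_0,P_1$ for the two laws and $E_0,E_1$ for the expectations. Throughout, $0<s<1$ is fixed, $n\ge2$, limits are taken as $n\to\infty$, and

$$\mu=\sqrt{2s\log n},\qquad w=\frac{1-s}{2s}.$$

The cases $s<1/3$, $s=1/3$, $s>1/3$ correspond to $w>1$, $w=1$, $w<1$.

## 1.2 Log-likelihood Ratio and Limit Law

The logarithm of $dP_1/dP_0$ is

$$LR_{n,m}=\sum_{k=1}^m\log\Big(\frac1n\sum_{j=1}^n e^{\mu X_j^{(k)}-\mu^2/2}\Big),$$

and the critical number of frames is

$$m^*=\begin{cases} n^{1-2s}, & 0<s\le 1/3,\\ \sqrt{2\pi}\,\mu\, n^{(1-s)^2/(4s)}, & 1/3<s<1.\end{cases}\tag{1.1}$$

In both cases $m^*\to\infty$ and $m^*/n\to0$.

**Theorem 1.1** (Jin [12, Theorem 1.1]) *Fix $0<s<1$, and let $m=m_n$ be integers with $m/m^*\to1$. Then $LR_{n,m}$ has the following weak limits.*

1. *For $0<s<1/3$: $N(-1/2,1)$ under $H_0$, and $N(1/2,1)$ under $H_1$.*
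2. *For $s=1/3$: $N(-1/4,1/2)$ under $H_0$, and $N(1/4,1/2)$ under $H_1$.*
3. *For $1/3<s<1$: the laws with characteristic functions $e^{\psi_s^0}$ under $H_0$ and $e^{\psi_s^1}$ under $H_1$, where*

$$\psi_s^0(t)=\int_{-\infty}^{\infty}\big[e^{it\log(1+e^u)}-1-ite^u\big]e^{-\frac{1+s}{2s}u}\,du,$$

$$\psi_s^1(t)=\psi_s^0(t)+\int_{-\infty}^{\infty}\big[e^{it\log(1+e^u)}-1\big]e^{-\frac{1-s}{2s}u}\,du.$$

The statement in [12] prints the exponent $(1-s)^2/(4s)$ with a minus sign, which would make $m^*$ tend to $0$. This is a misprint: equation (1.9) and Lemma 3.1 of [12] have the sign used in (1.1). The condition $m/m^*\to1$ covers any rounding of $m^*$ to an integer.

## 1.3 Detection Boundary

We have $m^*=n^{\rho^*(s)+o(1)}$, where $\rho^*(s)=1-2s$ for $s\le1/3$ and $\rho^*(s)=(1-s)^2/(4s)$ for $s>1/3$.

**Theorem 1.2** *Fix $0<s<1$, and let $m=m_n$ be positive integers.*

1. *If $m/m^*\to\infty$, the test that rejects $H_0$ when $LR_{n,m}>0$ has Type I and Type II errors whose sum tends to $0$.*
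2. *If $m/m^*\to0$, the total variation distance between $P_0$ and $P_1$ tends to $0$. Hence the Kolmogorov-Smirnov distance between the two laws of $LR_{n,m}$ tends to $0$, and for every sequence of tests the sum of the errors tends to $1$.*

Taking $m=\lceil n^r\rceil$, with $r>\rho^*(s)$ or $0<r<\rho^*(s)$, gives Theorem 1.2 of [12].

## 1.4 Summary

The likelihood ratio $V$ of one frame is a sum of $n$ lognormal variables, and we need $EV^z$ with an error $o(1/m^*)$. The idea is to write $V^z-1=(V-1)f(V)$, where $f$ is bounded, and to absorb the factor $V-1$ by size biasing. What results is an increment of $f$ caused by one pixel, and it is already of order $1/m^*$. The other $n-1$ pixels enter only through their sum, about which crude information is enough.

Apart from elementary inequalities and dominated convergence, the proof uses only Lévy's continuity theorem. No result of [11] or [12] is used. We do not revisit the parts of [12] on Higher Criticism or on non-Gaussian noise.

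## 1.5 Organization

Section 2 contains the identity. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. Section 5 derives two further statements of [12] by the same method, and Section 6 discusses the limit laws and earlier work.

# 2 Size Biasing, and its Connection to the Multiple-Looks Model

Let $\xi=\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables, and put

$$Y_j=\frac1n e^{\mu\xi_j-\mu^2/2},\qquad V=\sum_{j=1}^nY_j,\qquad Y=Y_1,\qquad W=V-Y.$$

Then $EY=1/n$, and $W$ is independent of $\xi$. For complex $z$ with $0\le\operatorname{Re}z\le1$, let $M_n(z)=EV^z$. The frames are independent and $dP_1=e^{LR_{n,m}}dP_0$, so

$$E_0e^{zLR_{n,m}}=M_n(z)^m,\qquad E_1e^{itLR_{n,m}}=M_n(1+it)^m.\tag{2.1}$$

Replacing $\xi$ by $\xi+\mu$ multiplies $Y$ by $e^{\mu^2}=n^{2s}$. Doing this once, and then twice, gives

$$Y^*=e^{\mu\xi-w\mu^2},\qquad Y^{**}=e^{\mu\xi+(1-w)\mu^2}.$$

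The Gaussian shift formula $E[e^{\mu\xi-\mu^2/2}g(\xi)]=Eg(\xi+\mu)$ shows that, for bounded measurable $g$,

$$E[Yg(Y)]=\frac1n\,Eg(Y^*),\qquad E[Y^*g(Y^*)]=n^{2s-1}Eg(Y^{**}).\tag{2.2}$$

Now fix $z$ with $0\le\operatorname{Re}z\le1$, and define for $v>0$

$$f(v)=\frac{v^z-1}{v-1}=z\int_0^1\big(1+\theta(v-1)\big)^{z-1}d\theta .$$

The integral shows that $f$ is smooth, with $f(1)=z$ and $f'(1)=z(z-1)/2$. It also gives

$$|f(v)|\le2|z|,\qquad|f'(v)|\le2|z(z-1)|,\qquad v\ge1/2,\tag{2.3}$$

because then $1+\theta(v-1)\ge1/2$. For $v<1/2$ the quotient gives $|f(v)|\le4$. Thus $f$ is bounded on $(0,\infty)$.

**Lemma 2.1** $\quad M_n(z)-1=E\big[f(W+Y^*)-f(W+Y)\big].$

**Proof.** Since $V-1=\sum_j(Y_j-1/n)$, symmetry gives

$$M_n(z)-1=E[(V-1)f(V)]=nE[Yf(W+Y)]-Ef(W+Y).$$

Apply the first formula of (2.2) conditionally on $W$. □

# 3 Proof of Theorem 1.1

We use two lemmas, proved in Sections 3.1 and 3.2. The first concerns the $n-1$ pixels in $W$, and the second the remaining pixel.

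**Lemma 3.1** *$W\to1$ in probability, and $P\{W<1/2\}=o(1/n)$.*

**Lemma 3.2** *Let $W_n>0$ be independent of $\xi$, with $W_n\to1$ in probability. Let $h(v,y)$ be a measurable complex function on $(0,\infty)^2$ that is continuous in $v$ at $v=1$. Suppose that, for constants $C$ and $a$,*

$$|h(v,y)|\le C\min(y,1),\qquad\qquad h(v,y)/y\to a\quad\text{as }(v,y)\to(1,0).$$

*Then*

$$m^*Eh(W_n,Y^*)\to\begin{cases}a,&0<s<1/3,\\ a/2,&s=1/3,\\ \int_{-\infty}^\infty h(1,e^u)e^{-wu}du,&1/3<s<1.\end{cases}$$

Take

$$h(v,y)=[f(v+y)-f(v)]\,1_{\{v\ge1/2\}}.$$

By (2.3) and the smoothness of $f$, this function meets the conditions of Lemma 3.2, with $C=4|z|+2|z(z-1)|$ and $a=f'(1)=z(z-1)/2$. Also

$$h(1,y)=\frac{(1+y)^z-1-zy}{y}.$$

Since $f$ is bounded, Lemma 2.1 gives

$$M_n(z)-1=Eh(W,Y^*)-Eh(W,Y)+O\big(P\{W<1/2\}\big).$$

The second term on the right has modulus at most $C\,EY=C/n$, and the third is $o(1/n)$ by Lemma 3.1. As $m^*/n\to0$, Lemmas 3.1 and 3.2 yield

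$$m^*\big(M_n(z)-1\big)\to\Psi(z):=\begin{cases}z(z-1)/2,&0<s<1/3,\\ z(z-1)/4,&s=1/3,\\ \int_{-\infty}^\infty\big[(1+e^u)^z-1-ze^u\big]e^{-(1+w)u}du,&1/3<s<1.\end{cases}\tag{3.1}$$

The function $\Psi$ is continuous on the strip $0\le\operatorname{Re}z\le1$. In the third case this follows from dominated convergence, since $C$ is locally bounded in $z$.

If $m/m^*\to1$, then (3.1) implies $M_n(z)^m\to e^{\Psi(z)}$. By (2.1) and Lévy's continuity theorem, $LR_{n,m}$ converges weakly under both hypotheses. The limits have characteristic functions $e^{\Psi(it)}$ under $H_0$ and $e^{\Psi(1+it)}$ under $H_1$.

It remains to read these off. The product $z(z-1)$ equals $-it-t^2$ at $z=it$ and $it-t^2$ at $z=1+it$, which gives parts 1 and 2. For part 3, we have $1+w=(1+s)/(2s)$, so $\Psi(it)=\psi^0_s(t)$. Finally, $\Psi(1+it)=\psi_s^1(t)$ because

$$(1+y)^{1+it}-1-(1+it)y=\big[(1+y)^{it}-1-ity\big]+y\big[(1+y)^{it}-1\big].\qquad\square$$

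## 3.1 Proof of Lemma 3.1

Let $\lambda=(\log n)^2$. Since $Y^*=n^{-(1-s)}e^{\mu\xi}$, we have $\lambda Y^*\to0$ for every value of $\xi$. The inequality $1-e^{-x}\ge xe^{-x}$ and (2.2) give

$$1-Ee^{-\lambda Y}\ \ge\ \lambda E[Ye^{-\lambda Y}]=\frac\lambda n\,Ee^{-\lambda Y^*}=\frac\lambda n\,(1-o(1)).$$

So for each fixed $\epsilon>0$, Markov's inequality gives

$$P\{W\le1-\epsilon\}\le e^{\lambda(1-\epsilon)}\big(Ee^{-\lambda Y}\big)^{n-1}\le e^{-\lambda(\epsilon-o(1))}=o(1/n).$$

This proves the tail bound, and shows that $E(1-W)^+\to0$. As $EW<1$, we get $E|W-1|\le2E(1-W)^+\to0$. □

## 3.2 Proof of Lemma 3.2

First let $s>1/3$, so that $0<w<1$. The variable $\log Y^*$ is $N(-w\mu^2,\mu^2)$, and (1.1) says that $m^*=\sqrt{2\pi}\,\mu\,e^{w^2\mu^2/2}$. Expanding the square in the normal density,

$$m^*Eh(W_n,Y^*)=\int_{-\infty}^\infty Eh(W_n,e^u)\,e^{-wu-u^2/(2\mu^2)}\,du .$$

The integrand tends pointwise to $h(1,e^u)e^{-wu}$. It is bounded by $C\min(e^u,1)e^{-wu}$, which is integrable because $0<w<1$. Dominated convergence gives the claim.

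Now let $s\le1/3$, so that $m^*=n^{1-2s}$. The second formula of (2.2), applied conditionally on $W_n$, gives

$$m^*Eh(W_n,Y^*)=E\Big[\frac{h(W_n,Y^{**})}{Y^{**}}\Big].$$

The ratio on the right is bounded by $C\min(1,1/Y^{**})$.

If $s<1/3$, then $w>1$ and $Y^{**}\to0$, so the ratio tends to $a$ in probability. If $s=1/3$, then $Y^{**}=e^{\mu\xi}$ tends to $0$ on $\{\xi<0\}$ and to $\infty$ on $\{\xi>0\}$, so the ratio tends to $a1_{\{\xi<0\}}$ in probability. Bounded convergence gives the limits $a$ and $a/2$. □

# 4 Proof of Theorem 1.2

Let $\kappa=-\Psi(1/2)$. Then $\kappa>0$ in all three cases of (3.1), in the last because $\sqrt{1+y}<1+y/2$ for $y>0$. Write $L=e^{LR_{n,m}}$. By (2.1) and (3.1), for any sequence $m$,

$$A:=E_0\sqrt L=M_n(1/2)^m=\exp\{-(\kappa+o(1))\,m/m^*\}.$$

The test that rejects when $L>1$ has error sum $R=E_0\min(1,L)$, and $1-R$ is the total variation distance between $P_0$ and $P_1$. Clearly $R\le A$. The Cauchy-Schwarz inequality gives

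$$A^2\le E_0\min(1,L)\cdot E_0\max(1,L)=R(2-R),$$

that is, $(1-R)^2\le1-A^2$.

If $m/m^*\to\infty$, then $A\to0$ and so $R\to0$. If $m/m^*\to0$, then $A\to1$ and so $1-R\to0$. The quantity $1-R$ bounds the Kolmogorov-Smirnov distance between the two laws of any statistic. It also bounds the distance from $1$ of the error sum of any test. □

# 5 Extension

Two more statements of [12] follow from Lemma 3.2. In both, $m/m^*\to1$.

**The Gaussian mixture model.** Suppose that under the alternative all $nm$ observations are independent, with law $(1-1/n)N(0,1)+(1/n)N(\mu,1)$. The likelihood ratio of one null observation is $\bar W+Y$, where $\bar W=1-1/n$. As in Lemma 2.1,

$$n\big[E(\bar W+Y)^z-1\big]=nE\big[(Y-1/n)f(\bar W+Y)\big]=E\big[f(\bar W+Y^*)-f(\bar W+Y)\big].$$

This is the expression of Lemma 2.1 with $W$ replaced by a constant tending to $1$. The argument of Section 3 therefore gives $[E(\bar W+Y)^z]^{nm}\to e^{\Psi(z)}$. So the mixture model has the limit laws of Theorem 1.1, which is Theorem 2.1 of [12].

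**The contribution of the signal.** Compute $LR_{n,m}$ with and without the signal, using the same noise, and let $\Delta$ be the difference. By symmetry, $\Delta$ is a sum of $m$ independent copies of $\log[(W+Y^*)/(W+Y)]$. Put

$$\tilde h(v,y)=[(1+y/v)^{it}-1]\,1_{\{v\ge1/2\}}.$$

This meets the conditions of Lemma 3.2 with $a=it$. On $\{W\ge1/2\}$ we have $|(1+Y/W)^{-it}-1|\le2|t|Y$. With Lemma 3.1, it follows that

$$Ee^{it\Delta}=\big[1+E\tilde h(W,Y^*)+O(1/n)\big]^m.$$

Hence $\Delta$ converges weakly to $1$ if $s<1/3$, to $1/2$ if $s=1/3$, and to the law with characteristic function $e^{\psi_s^1-\psi_s^0}$ if $s>1/3$. This is the remark that follows Theorem 1.1 in [12].

# 6 Discussions

## 6.1 A Closed Form for the Limit Laws

Let $1/3<s<1$. Substitute $y=e^u$ in (3.1) and integrate by parts twice. The boundary terms are $O(y^{1-w})$ at $0$ and $O(y^{-w})$ at $\infty$, so they vanish. With $B$ the Beta function,

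$$\Psi(z)=\frac{z(z-1)}{w(1+w)}\int_0^\infty(1+y)^{z-2}y^{-w}dy=\frac{z(z-1)}{w(1+w)}\,B(1-w,\,1+w-z).$$

At $s=1/2$ the two limit laws therefore have means $\Psi'(0)=-2\pi/3$ and $\Psi'(1)=4\pi/3$. These agree with the numerical values $-2.09$ and $4.19$ given in Figure 1 of [12].

## 6.2 Relation to Other Work

The closest work is Jin's, which contains the only earlier proof of Theorem 1.1 that we know. He first finds the limit laws for the mixture model. He then transfers them to the multiple-looks model by two comparison lemmas, one for each hypothesis [12, Lemmas 3.1 and 3.3]. The details of these, and the proof of a lower tail bound, are in [11]. For the undetectable region he proves a second limit theorem with three more regimes [12, Theorem 4.1].

Here Lemma 2.1 replaces both comparisons, and the value $z=1/2$ removes the need for the second limit theorem. We keep three of Jin's ideas: splitting off the signal pixel, bounding the lower tail of the remaining sum, and the change of variable used for $s>1/3$ in Section 3.2.

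The limit laws for the mixture model go back to Ingster [10], and the case of a single frame was studied by Burnashev and Begmatov [3]. Ditzhaus and Janssen [5] give general convergence criteria for sparse mixtures. Applied with frames as the observations, such criteria would still require the tails and truncated moments of $V$ to within $o(1/m^*)$.

The same pair of distributions appears in differential privacy under the name random allocation [8]. Ertan and van Dijk [6] use the transform $M_n(z)$ to compute the total variation distance, and prove a Gaussian limit when $\mu$ is fixed and $m/n$ converges. A further Gaussian approximation, for small per-step privacy loss, is reported in [7]; we know it only from that report.

The tools we use are standard. Size biasing a sum by biasing one summand is a basic device of Stein's method; see Goldstein and Rinott [9] and the survey [2]. Its use for tail bounds is also well known; see for example [1]. The transform $E_0L^z$ and the inequalities of Section 4 belong to Le Cam's theory [13], and Cai and Wu [4] used the Hellinger distance to find detection boundaries for mixtures. Our contribution is to apply the size-bias identity to $(v^z-1)/(v-1)$, which reduces Theorem 1.1 to a calculation with one Gaussian variable.
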